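# Sublinear classical shadows for pure states from single-copy measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study classical shadows of a $d$-dimensional pure state when copies are measured one at a time and each measurement may depend on earlier outcomes. For the class of all observables of norm $1$, known single-copy protocols use $\Omega(d)$ copies, which is enough to learn the state itself to constant accuracy. We show that a shadow is cheaper than this, and by how much. For every accuracy $d^{-0.49}\le\epsilon\le1/20$, the sample complexity is
$$d\big/2^{(\log d)^{1/2+o(1)}}.$$
The upper bound uses a cascade of postselected interference measurements to find a state of fidelity $d^{-\mathcal O(1)}\gg 1/d$ with the input, which then serves as a phase reference. The lower bound tracks the cumulants of the posterior through an arbitrary adaptive protocol.

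## 1 Introduction

If copies of a pure state must be measured one at a time, is a classical shadow any cheaper than the state itself? Single-copy measurements learn a $d$-dimensional pure state to constant accuracy from $\mathcal O(d)$ copies [1]. A classical shadow [2] asks for less. It only has to predict the expectation of one observable, named after the measurements are over.

With joint measurements the difference is large. Grier, Pashayan, and Schaeffer [3] showed that $\mathcal O(\sqrt B/\epsilon+1/\epsilon^2)$ copies suffice for observables with $\operatorname{Tr}(O^2)\le B$. This is $\mathcal O(\sqrt d)$ for all bounded observables at constant accuracy, and it is optimal [3, 4]. For independent measurements they gave a quadratic estimator using $\mathcal O(\sqrt{Bd}/\epsilon+1/\epsilon^2)$ copies, which is again linear when $B=d$. They mention adaptive measurements as a variant but do not study them.

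There are reasons to expect a linear cost in that variant too. Mixed states need $\tilde\Omega(d/\epsilon^2)$ copies even with adaptivity [5], and no measurement on $o(d)$ copies learns a pure state with constant fidelity [6]. Yet the best published lower bound that we know for pure states is the joint-measurement bound. The usual single-copy technique compares a random pure state with the maximally mixed state, and it stops at $\sqrt d$ copies, where the two become distinguishable [5, 7].

We show that neither $d$ nor $\sqrt d$ is the answer. Adaptive single-copy measurements save a factor larger than every power of $\log d$ and smaller than every power of $d$.

### 1.1 Classical shadows with adaptive measurements

For $1\le B\le d$, let $\mathrm{Obs}(B)$ be the set of Hermitian $O$ with operator norm $1$ and $\operatorname{Tr}(O^2)\le B$.

**Definition 1.** An *adaptive protocol* measures copies of $|\psi\rangle\in\mathbb C^d$ one by one. Each POVM has finitely many outcomes and may depend on earlier outcomes and on classical randomness. Afterwards it receives $O\in\mathrm{Obs}(B)$ and, from its classical record alone, outputs an estimate of $\langle\psi|O|\psi\rangle$. Let $\mathsf{A\text{-}Shadows}(B,\epsilon,\delta)$ be the least number of copies for which the error can be made less than $\epsilon$ with probability at least $1-\delta$, for all $\psi$ and $O$. We assume $\epsilon\le1$ and $\delta\le1/2$, and omit $\delta$ when it is $0.001$.

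### 1.2 Summary of results

Logarithms are base $2$, and $\log^+=\max\{0,\log\}$.

**Theorem 2.** *With $S=\sqrt B/\epsilon+1/\epsilon^2$,*
$$\mathsf{A\text{-}Shadows}(B,\epsilon,\delta)=\mathcal O\Big(\big(S+d\,(2/3)^{\sqrt{\log^+(d/S)}}\big)\log\tfrac1\delta\Big).$$

Here $S$ is the cost with joint measurements. So whenever joint measurements need $o(d)$ copies, adaptive single-copy measurements do too.

**Theorem 3.** *There is an absolute constant $c$ such that, if $\epsilon\le1/20$ and $D=\min\{d,B/\epsilon\}\ge c$, then*
$$\mathsf{A\text{-}Shadows}(B,\epsilon)\ge D\,2^{-c\sqrt{\log D\,\log\log D}}.$$

For $B=d$ these give the rate in the abstract. A factor $\sqrt{\log\log d}$ remains between the two exponents. Both bounds come from a transition in how well the state can be guessed.

**Theorem 4.** *(a) Let $L=0$, or let $L\ge1$ be an integer with $(L+5)^2\le\log d$. An adaptive protocol with $\mathcal O((2/3)^Ld)$ copies outputs, with probability at least $0.9$, a state $\phi$ with $|\langle\phi|\psi\rangle|^2\ge2^{-L(L+7)-3}$.*

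*(b) For a suitable constant $c$ and Haar-random $\psi$, every adaptive protocol with $d\,2^{-c\sqrt{\log d\log\log d}}$ copies has $\mathbb E|\langle\phi|\psi\rangle|^2\le d^{-1+o(1)}$.*

By comparison, the optimal joint measurement on $n$ copies has mean fidelity $(n+1)/(n+d)$ [6].

Several ingredients have precedents. Reference states reduce the variance of shadow estimators in [8, 9], and [10] reconstructs a pure state along a binary tree using $\tilde{\mathcal O}(d)$ copies. Our cascade iterates two effects from optics: detecting a photon raises the mean intensity of thermal light [11], and detection establishes a relative phase between independent sources [12]. Following a posterior covariance up to a stopping time is in the spirit of stochastic localization [13, 14]. The integration by parts formula in Section 4.4 is a cumulant expansion of the kind used in Stein's method [15].

## 2 Preliminaries

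**Clicks.** Every POVM can be refined to rank-one elements $\alpha_v|v\rangle\langle v|$ with unit vectors $v$, so $\sum_v\alpha_v=d$. Write $\psi=g/\|g\|$, and supply copies at the times of a Poisson process of rate $\|g\|^2$. Given $g$ and the past, outcome $v$ then *clicks* at rate $\alpha_vw_v(g)$, where $w_v(g)=|\langle v|g\rangle|^2$. Suppose $g$ is a centered complex Gaussian with covariance $C$. After running for time $t$ and seeing $v_1,\dots,v_k$, the posterior density is proportional to
$$|f(g)|^2e^{-\langle g|C^{-1}+tI|g\rangle},\qquad f(g)=\prod_i\langle v_i|g\rangle.\tag{1}$$

**Tensors.** The rest of this section is needed only for the lower bound. Identify $\mathbb C^d$ with $\mathbb R^{2d}$, and let $\|\cdot\|$ be the Frobenius norm of a tensor. We have $w_v(g)=g^TW_vg$, where $W_v=e_ve_v^T+e_v'e_v'^T$ projects onto the plane $\mathbb Cv$. Since $\sum\alpha_vW_v=I$, Cauchy–Schwarz gives
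$$\Big\|\sum_v\alpha_vW_vZ_v\Big\|^2\le\sum_v\alpha_v\|W_vZ_v\|^2\tag{2}$$
for any tensors $Z_v$, with $W_v$ acting on one leg.

For a symmetric tensor $X$ with $m\ge2$ legs, let $\operatorname{flat}(X)$ be its largest operator norm as a map from $a$ legs to $m-a$ legs, over $0<a<m$. The next fact is a simple relative of the bounds in [16].

**Fact 1.** *Consider a closed tensor network made of "vertices" and symmetric "links", in which every leg of a link goes to a vertex and every link meets at least two vertices. A direct edge between distinct vertices counts as an identity link. The absolute value of the network is at most the product of $\|\cdot\|$ over the vertices and $\operatorname{flat}$ over the links.*

*Proof.* Apply to one vertex all links that meet it, viewed as operators to their remaining legs. Contract the result into a second vertex. The Frobenius norm is submultiplicative under this contraction, and the new network has the same form with one vertex fewer. Induct. ∎

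Write $X\lrcorner Y$ for contraction along a fixed nonempty set of pairs of legs. For a family $X=(X_v)$ of symmetric tensors, let $\operatorname{spr}(X)$ be the least $s$ such that
$$\sum_v\alpha_v\|X_v\lrcorner Y\|^2\le s^2\|Y\|^2$$
for every $Y$ and every such contraction. By slicing $Y$, it suffices to check contractions that use all legs of $Y$.

For a polynomial $P(h)=\sum_m\langle P_m,h^{\otimes m}\rangle$ with symmetric coefficients and a scale $x\ge1$, define
$$|P|_x=\sum_m\frac{\|P_m\|}{x^m},\qquad[P]_x=\max_{m\ge2}\frac{\operatorname{flat}(P_m)}{x^m},\qquad\langle P\rangle_x=\sum_{m\ge1}\frac{\operatorname{spr}(P_m)}{x^m}.$$
The last applies to families $(P_v)$. The first is submultiplicative and also applies to vector-valued polynomials. All three decrease in $x$.

**Lemma 5.** *For families $P,P'$ of degree at most $k$ without constant terms:*

1. $\langle PP'\rangle_x\le\langle P\rangle_x\max_v|P'_v|_x+\langle P'\rangle_x\max_v|P_v|_x$;
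2. $[\sum\alpha_vP_vP'_v]_x\le\langle P\rangle_x\langle P'\rangle_x$;
3. $|\sum\alpha_vP_vP'_v|_x\le(k\sum\alpha_v|P_v|_x^2)^{1/2}\langle P'\rangle_x$.

*Proof.* Symmetrization is an average, so consider one product $X_v\otimes X'_v$ of coefficients with its legs permuted. For (1), a test tensor $Y$ meets at least one factor. Use $\operatorname{spr}$ for that factor and the Frobenius norm for the other. For (2), test against $Y\otimes Z$. After exchanging $Y$ and $Z$ if necessary, $X_v$ meets $Y$ and $X'_v$ meets $Z$. The value is then $\sum\alpha_v\langle X_v\lrcorner Y,X'_v\lrcorner Z\rangle$, and Cauchy–Schwarz applies. For (3), apply Cauchy–Schwarz to $\sum\alpha_v\langle X_v,X'_v\lrcorner Y\rangle$, and then over the degrees. ∎

## 3 Adaptive Measurement Upper Bound

The protocol first finds the state $\phi$ of Theorem 4(a), and then measures in Haar-random bases. We use one tomography result [1]: for an absolute constant $c_0$, measuring $c_0k$ copies of a $k$-dimensional pure state in independent Haar-random bases yields a state of fidelity at least $1/2$ with probability at least $0.99$. This already proves the case $L=0$.

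> **Algorithm 1** (reference state for $L\ge1$, with $\tau=2^{-L}$)
>
> 1. Draw a Haar-random unitary $U$, to be applied to every copy, and draw $R^2\sim\mathrm{Gamma}(d,1)$. Declare each of the $d$ coordinates a *block*.
> 2. For $j=1,\dots,L$:
>    - Pair up the blocks, discarding a leftover one. For each pair, let $u$ be the uniform superposition of its $2^j$ coordinates, and extend $u$ to an orthonormal basis of those coordinates. Use the standard basis elsewhere.
>    - Measure $\mathrm{Poisson}(\tau R^2)$ copies in this basis.
>    - A pair becomes a block if it receives exactly one click and that click is on $u$. Discard the other pairs.
> 3. Let $\Pi$ project onto the span of the vectors $u$ of the surviving blocks. Measure $\mathcal O((2/3)^Ld)$ copies, each with the POVM consisting of $I-\Pi$ and a fresh Haar-random basis of the range of $\Pi$.
> 4. Run tomography on the outcomes in the range of $\Pi$, and return $U^\dagger$ applied to the result.

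### 3.1 Analysis

The vector $g=RU\psi$ is a standard complex Gaussian, and each round runs the click model for time $\tau$. For $x\in\mathbb C^{2^j}$ with halves $x',x''$, define
$$y_j(x)=2^{-j/2}\sum_ix_i,\qquad f_0=1,\qquad f_j(x)=y_j(x)f_{j-1}(x')f_{j-1}(x'').$$
The polynomial $f_j$ is homogeneous of degree $2^j-1$. Let $a_j$ be the mean of $|y_j|^2$ under the law $\nu_j$ with density proportional to $|f_j|^2e^{-\|x\|^2}$.

**Lemma 6.** $a_j\ge(3/2)^j$.

*Proof.* We have $a_0=1$. Under $\nu_{j-1}\otimes\nu_{j-1}$, the variable $y_j$ equals $(y'+y'')/\sqrt2$ with $y',y''$ independent, identically distributed and invariant under phase rotation. Hence
$$\mathbb E|y_j|^2=a_{j-1},\qquad\mathbb E|y_j|^4=\tfrac14\big(2\,\mathbb E|y'|^4+4a_{j-1}^2\big)\ge\tfrac32a_{j-1}^2.$$
The law $\nu_j$ reweights this product by $|y_j|^2$, so $a_j$ is the ratio of the two moments. ∎

*Proof of Theorem 4(a).* Given $g$, a pair on which $g$ restricts to $x$ survives round $j$ with probability $\tau|y_j(x)|^2e^{-\tau\|x\|^2}$. Every basis vector that has touched a surviving block is supported inside it. So, given all counts, the blocks that survive round $j$ are independent, each with density proportional to $|f_j|^2e^{-(1+j\tau)\|x\|^2}$. By homogeneity, pairs survive round $j$ independently with probability
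$$\frac{\tau a_{j-1}}{1+j\tau}\Big(\frac{1+(j-1)\tau}{1+j\tau}\Big)^{2^{j+1}-2}\ge\frac{2\tau}{3e^2}\ge\frac\tau{12}.$$

Let $n_j$ be the number of survivors. Its conditional mean is at least $\tau n_{j-1}/36$ when $n_{j-1}\ge2$. The hypothesis on $L$ gives $d\,2^{-L(L+7)}\ge2^{3L+25}$. Chebyshev's inequality and a union bound therefore give $n_j\ge d\,2^{-j(L+7)}$ for all $j$, except with probability $0.01$.

Next, $\|\Pi g\|^2$ is a sum of $n_L$ independent terms $|y_L|^2$. Each has mean at least $\frac23(3/2)^L$ and second moment at most $\mathbb E\|x\|^4\le4^{L+1}$. Using Chebyshev's inequality for this sum and for $\|g\|^2$, we get
$$\|\Pi U\psi\|^2\ge(3/2)^L\,\frac{n_L}{4d}$$
except with probability $0.01$. Step 3 then produces $c_0n_L$ outcomes in the range of $\Pi$, except with probability $0.01$. These are random-basis measurements of the normalized projection of $U\psi$. Tomography gives overall fidelity at least $n_L/8d\ge2^{-L(L+7)-3}$.

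Step 2 uses $L2^{-L}d=\mathcal O((2/3)^Ld)$ copies on average. We abort if it asks for $100$ times that number. ∎

A reference state makes independent measurements as good as joint ones, up to the inverse of its fidelity.

**Lemma 7.** *Given a description of $\phi$ with $F:=|\langle\phi|\psi\rangle|^2\ge F_0$, independent measurements on $\mathcal O(S/F_0)$ copies solve the shadows task with probability at least $0.99$.*

*Proof.* Let $\rho=|\psi\rangle\langle\psi|$. An outcome $v$ in a Haar-random basis gives $\hat\rho=(d+1)|v\rangle\langle v|-I$. By [3, Appendix B], $\mathbb E\hat\rho=\rho$ and
$$\mathbb E[\hat\rho\otimes\hat\rho]=(I\otimes I+\rho\otimes I+I\otimes\rho)\,\frac{(d+1)\mathrm{SWAP}-I\otimes I}{d+2}.$$
This operator has norm at most $3$. So $\mathbb E|\langle u|\hat\rho|\phi\rangle|^2\le3$ for every unit vector $u$.

Let $a$ and $b$ be independent averages of $s$ samples of the vector $\hat\rho|\phi\rangle$. Each has mean $\rho|\phi\rangle$ and covariance at most $3I/s$. Splitting off the means leaves three uncorrelated error terms, and
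$$\mathbb E\big|\langle a|O|b\rangle-F\langle\psi|O|\psi\rangle\big|^2\le\frac{6F}s+\frac{9B}{s^2}.$$
Measuring $|\phi\rangle\langle\phi|$ on $s$ more copies gives an unbiased estimate $\hat F$ with variance at most $F/s$. If $s$ is a large multiple of $S/F_0$, both errors are at most $\epsilon F/4$ with probability $0.99$. Then $\operatorname{Re}\langle a|O|b\rangle/\hat F$ has error at most $2\epsilon/3$. The shadow is $(a,b,\hat F)$, rounded finely enough. ∎

*Proof of Theorem 2.* Take $L=\max\{0,\lfloor\sqrt{\log^+(d/S)}\rfloor-5\}$ and combine Theorem 4(a) with Lemma 7. The cost is $\mathcal O((2/3)^Ld+2^{L(L+7)}S)$. If $L\ge1$, the second term is at most $2^{-3L}d$. Finally, take the median of $\mathcal O(\log(1/\delta))$ independent runs. ∎

### 3.2 Discussion

The quadratic estimator of [3] averages $\hat\rho_i\hat\rho_j$. Lemma 7 averages $\hat\rho_i|\phi\rangle\langle\phi|\hat\rho_j/F$, which replaces the factor $d$ in the leading variance term by $1/F^2$. Even a polynomially small fidelity is therefore useful. Algorithm 1 exploits this: it gains a factor $2^{\Theta(L)}$ in intensity while keeping only a $2^{-\Theta(L^2)}$ fraction of the dimensions. This is the source of the square root.

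## 4 Adaptive Measurement Lower Bound

Throughout, $d$ is large. Let $M$ be the least integer with $M^{M^2}\ge d$. Then $M^{M^2}\le d^2$ and $M\log M=\Theta(\sqrt{\log d\log\log d})$. Set
$$\lambda=M^{c_1M},\qquad\theta=M^{c_2M},\qquad\tau=M^{-c_3M},$$
where the absolute constants $c_1,c_2,c_3$ are chosen large, in that order. We write $A\lesssim A'$ if $A\le M^{cM}A'$ for a constant $c$ that depends only on $c_1$.

**Theorem 8.** *Let $g$ be a centered complex Gaussian with covariance $I\preceq C\preceq2I$. Run any deterministic adaptive protocol in the click model until time $\tau$, halting early after $n\le d$ clicks. Let $\Sigma_t$ be the posterior mean of $gg^T$ at time $t$. Then*
$$\mathbb E\|\Sigma_\tau-\Sigma_0\|^2\lesssim\tau d,\qquad\mathbb E\|\Sigma_\tau\|_{\rm op}\lesssim1.$$

### 4.1 Reduction to the covariance bound

If $n\le\tau d/4$, Chernoff bounds show that $\|g\|^2\ge d/2$ and all $n$ copies arrive by time $\tau$, except with probability $\exp(-d^{1-o(1)})$. Randomized protocols are handled by conditioning on their randomness.

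*Proof of Theorem 4(b).* Take $C=I$. The output $\phi$ depends only on the transcript, so $\mathbb E|\langle\phi|g\rangle|^2\le2\,\mathbb E\|\Sigma_\tau\|_{\rm op}\le d^{o(1)}$. Divide by $\|g\|^2$. ∎

*Proof of Theorem 3.* Let $k=\lfloor\min\{B,d/2\}\rfloor$. If $k$ is bounded by a constant, then $D=\mathcal O(1/\epsilon)$, and the $\Omega(1/\epsilon^2)$ bound of [3] suffices. Otherwise, restrict to a subspace of dimension $\min\{d,\lfloor k/10\epsilon\rfloor\}=\Theta(D)$, and call this dimension $d$. Then $p=k/d$ satisfies $10\epsilon\le p\le1/2$. Suppose a protocol succeeds with $n\le\tau d/4$ copies.

Let $O_U$ be a fixed rank-$k$ projector conjugated by a Haar-random $U$. Let $p_U$ be the density of the transcript when $C=I+O_U$. Under this prior $\langle\psi|O_U|\psi\rangle=2\xi/(1+\xi)$, where $\xi\sim\mathrm{Beta}(k,d-k)$. Under the prior for an independent $U'$, the same quantity is distributed as $\xi$. For large $k$ we have $|\xi-p|\le0.05p$ with probability $0.99$. The two values are then at least $1.28p$ and at most $1.05p$, respectively. Estimating $O_U$ distinguishes the cases, so $\mathbb E_{U,U'}\mathrm{TV}(p_U,p_{U'})\ge0.9$.

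On the other hand, $C^{-1}=I-O_U/2$. The derivative of $\log p_U$ along $e^{isH}U$ is thus the posterior mean of $\frac12\langle g|i[H,O_U]|g\rangle$, whose prior mean is zero. Hence $\|\nabla_U\log p_U\|\le\|\Sigma_\tau-\Sigma_0\|$. Haar measure on $\mathrm U(d)$ satisfies $\operatorname{Var}\varphi\le\mathcal O(1/d)\,\mathbb E\|\nabla\varphi\|^2$ in the Hilbert–Schmidt metric [17]. Applying this to $\sqrt{p_U}$ for each transcript gives
$$\mathbb E_{U,U'}\int(\sqrt{p_U}-\sqrt{p_{U'}})^2\le\mathcal O(1/d)\,\mathbb E\|\Sigma_\tau-\Sigma_0\|^2\lesssim\tau.$$
For large $c_3$ this is $o(1)$, a contradiction. ∎

### 4.2 Formal cumulants

To prove Theorem 8 we follow the cumulants of the posterior. A click changes the cumulant of order $m$ by an expression in orders up to $m+2$, so no finite list of them is closed. We truncate at order $M$ anyway, and prove two statements that support each other.

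First, while the truncated cumulants obey a positivity condition, they stay small (Section 4.3). Second, while they stay small, the true posterior nearly satisfies the integration by parts formula that they define (Section 4.4), and this implies the positivity condition (Section 4.5). A stopping time removes the circularity.

Let $K$ be an even polynomial of degree at most $M$ with $K(0)=0$. It defines a *formal expectation* on polynomials in $g$, and an *Appell polynomial* for each symmetric tensor $T$ of order $m$:
$$\tilde{\mathbb E}_K[P]=(e^{K(\partial)}P)(0),\qquad A_T(g)=\langle T,\nabla_h^m\rangle\,e^{h\cdot g-K(h)}\big|_{h=0}.$$
Derivatives of Appell polynomials are Appell polynomials, and so are linear forms.

The products $\tilde{\mathbb E}_K\prod_iA_{T_i}$ have generating function $\exp(K(\sum h_i)-\sum K(h_i))$. Expanding it gives the diagram formula [18]. Such a product is a sum over partitions of the legs of the $T_i$ in which no part lies within a single $T_i$, and a part of size $b$ is contracted with $b!K_b$. If there are $k\le M$ legs and $[K]_x\le1$, Fact 1 gives
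$$\Big|\tilde{\mathbb E}_K\prod_iA_{T_i}\Big|\le(M^2x)^k\prod_i\|T_i\|.\tag{3}$$

Define
$$R_v^K=\langle W_v,\nabla^2K+\nabla K\otimes\nabla K\rangle=e^{-K}\langle W_v,\nabla^2\rangle e^K.$$
Then
$$\tilde{\mathbb E}_K[w_v]=R_v^K(0),\qquad\tilde{\mathbb E}_K[w_vA_T]=m!\,\langle T,(R_v^K)_m\rangle.\tag{4}$$

Suppose $[K]_x,[K']_x\le1$ and $x\le M^M$. Contracting $K_m$ with one or two copies of $e_v$ gives a family whose norms and $\operatorname{spr}$ are at most $x^m$, because $\sum\alpha_ve_ve_v^T\preceq I$. For the same reason $\sum\alpha_v\|(K_m-K'_m)\lrcorner e_v\|^2\le\|K_m-K'_m\|^2$. The same holds for $e_v'$. With Lemma 5(1), we obtain
$$|R_v^K|_x\le4M^4x^2,\qquad\langle R^K\rangle_x\lesssim1,\qquad\sum_v\alpha_v|R_v^K-R_v^{K'}|_x^2\lesssim|K-K'|_x^2.\tag{5}$$

**The dynamics.** Put
$$L=\lfloor M/300\rfloor,\qquad x_j=M^{7j},\qquad y_j=M^4x_j,\qquad x_*=x_L\le M^{M/40}.$$
Let $K^0(h)=\ln\mathbb Ee^{h\cdot g}$ under the prior. This is a quadratic with $[K^0]_1\le1/2$. We define polynomials $K^1,\dots,K^L$ that start at $K^0$ and evolve with the transcript. Write $K=K^L$ and $\gamma_v=R_v^K(0)$, and set
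$$\hat r_v^j=\frac{\big(R_v^{K^j}-R_v^{K^j}(0)\big)_{\le M}}{\gamma_v},\qquad r_v^j=\frac{\hat r_v^j}{\max\{1,2|\hat r_v^j|_{y_j}\}},\qquad J_v^j=\big(\ln(1+r_v^j)\big)_{\le M},$$
where the subscript truncates at degree $M$. Call $v$ *clipped at level $j$* if $r_v^j\ne\hat r_v^j$. For $0\le j<L$:

- at a click $v$, the polynomial $K^{j+1}$ jumps by $J_v^j$;
- between clicks, $\dot K^{j+1}=-\sum_v\alpha_v\gamma_vr_v^j$.

These are truncated and clipped Picard iterates of Bayes' rule.

We *freeze* both the experiment and the polynomials the first time one of the following holds.

- **(F1)** $[K^j]_{x_j}\ge1/2$ for some $j\ge1$.
- **(F2)** $\|\sum_{\rm clicks}J_mJ_m^T\|_{\rm op}\ge M^5x_*^{2m}$ for some $m$, where $J_m$ is the order-$m$ coefficient of the jump of $K$, viewed as a vector.
- **(F3)** $\|\Sigma_t-\nabla^2K(0)\|\ge1/d$.
- **(F4)** $\tilde{\mathbb E}_K[w_v(1-A_T+A_T^q)]\le-1$ for some unit vector $v$, some $T$ of order $m\ge1$ with $\|T\|\le1$, and some even $q\ge2$ with $qm+2\le M/4$.

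These are closed conditions that depend only on the transcript. The polynomial in (F4) is nonnegative. After freezing or halting, we set all $\alpha_v=0$. Until the last proof of this section we work with the frozen process.

Given the transcript, $v$ clicks at rate $\alpha_v\Gamma_v$, where $\Gamma_v=\langle W_v,\Sigma_t\rangle$. We need two properties of the true posterior.

**Lemma 9.** *Under (1), with $I\preceq C\preceq2I$ and $t\le1$, we have $\Gamma_v\ge1/2$. Moreover, for an absolute constant $c$ and all smooth $F$,*
$$\mathbb E\|F\|^2\le c\,\mathbb E\big[w_v(\|F\|^2+\|\nabla^2F\|^2)\big].\tag{6}$$

*Proof.* Let $C'=(C^{-1}+tI)^{-1}$. Write $g=g'+yu$, with $y=\langle v|g\rangle$ and $u=C'v/\langle v|C'|v\rangle$, so $\|u\|\le4$. Under the Gaussian factor in (1), $y$ is independent of $g'$ and has variance in $[1/2,2]$. Fix $g'$. Since $f$ is holomorphic, the circular means of $|f|^2$ are nondecreasing in $|y|$. This proves the first claim.

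For (6), we may take $F$ scalar, and only the region $|y|\le1$ matters. The Gaussian density is bounded above and below on $|y|\le2$. The function $\varphi=yfF$ vanishes at $y=0$ and satisfies $\bar\partial_y^2\varphi=yf\,\bar\partial_y^2F$. The interior estimate for the elliptic operator $\bar\partial^2$, together with the planar embedding $H^2\subset C^{1/2}$, gives
$$|\varphi(y)|^2\le c\,|y|\int_{|y'|\le2}\big(|\varphi|^2+|\bar\partial^2\varphi|^2\big)\qquad(|y|\le1).$$
Divide by $|y|^2$ and integrate. ∎

Before freezing, $|\Gamma_v-\gamma_v|\le2/d$, so $1/4\le\gamma_v\lesssim1$ and $\Gamma_v\lesssim1$. In particular, the differential equation above is locally Lipschitz. Also $|r_v^j|_{y_j}\le1/2$ and $|J_v^j|_{y_j}\le1$. A jump therefore changes $[K^{j+1}]_{x_{j+1}}$ by at most $M^{-6}$, and $[K^j]_{x_j}\le1$ holds at all times. By (5) and Lemma 5(1),
$$\langle P\rangle_{y_j}\lesssim1\tag{7}$$
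whenever $P$ is a truncated power series in $r^j$ and $r^{j-1}$ with bounded coefficients and no constant term. Here $r^{-1}=J^{-1}=0$.

### 4.3 Growth of the formal cumulants

**Lemma 10.** *With probability at least $1-d^{-5}$, neither (F1) nor (F2) occurs.*

*Proof.* We use the method of Ahlswede and Winter [19]. Suppose a symmetric matrix $X$ jumps by $X_v$ at a click $v$, where $\|X_v\|_{\rm op}\le1$. Suppose also that
$$\dot X+\sum_v\alpha_v\Gamma_v(X_v+X_v^2)\preceq I/\tau.$$
The Golden–Thompson inequality and $e^{X_v}\preceq I+X_v+X_v^2$ show that $e^{-t/\tau}\operatorname{Tr}e^X$ is a supermartingale. If $X$ has dimension at most $2(2d)^M$ and starts with norm at most $1$, its top eigenvalue reaches $M^5$ with probability at most $2(2d)^Me^{2-M^5}\le d^{-6}$.

For (F1), let $X$ be the symmetric dilation of a flattening of $K_m^{j+1}/y_j^m$. By (7), $\|\sum\alpha_v\Gamma_vX_v^2\|_{\rm op}\lesssim1$. The remaining terms come from
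$$\sum_v\alpha_v\Gamma_v(J_v^j-r_v^j)+\sum_v\alpha_v(\Gamma_v-\gamma_v)r_v^j.$$
Up to truncation, $J^j-r^j$ is a product of two series of the kind in (7). Lemma 5(2) thus bounds $[\,\cdot\,]_{y_j}$ of the first sum by $\lesssim1$. The second sum has $|\cdot|_{y_j}\le1$. Condition (F1) would force an eigenvalue of at least $M^6/2$.

For (F2), take $X=x_*^{-2m}\sum J_mJ_m^T$ and use (7) again. A union bound finishes the proof. ∎

Using only (5), a click could square the scale of the cumulants. Positivity shows that most clicks multiply it by at most $M^4$. Put $\Delta_i=|K^i-K^{i-1}|_{x_i}$.

**Lemma 11.** *Before freezing, for $0\le j<L$,*
$$\sum_{v\text{ clipped at level }j}\alpha_v\lesssim\sum_{i>j}M^{14M(i-j)}\Delta_i^2.$$

*Proof.* If $v$ is clipped, then some coefficient satisfies $\|(\hat r_v^j)_m\|>20\beta$, where $\beta=(M^3x_j)^m$. By (5) this norm is at most $16M^4x_*^2x_j^m$, so $m\le M/16$. It suffices to treat the $v$ with a given $m$.

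Let $T_v$ be this coefficient scaled to norm $1$. By (5), $\operatorname{spr}(T)\lesssim1$. Let $q$ be the largest even integer with $qm+2\le M/4$, so that $qm\ge M/16$. Define
$$G_v(K')=\tilde{\mathbb E}_{K'}\big[w_v(A_{T_v/\beta}-A_{T_v/\beta}^q)\big],$$
with the Appell polynomials taken relative to $K'$. Since (F4) has not occurred, $G_v(K^L)\le\gamma_v+1$. By (3) and (4),
$$G_v(K^j)\ge20\gamma_v-2M^4x_*^2M^{-qm}\ge20\gamma_v-1.$$
As $\gamma_v\ge1/4$, it follows that $\sum_{i>j}|G_v(K^i)-G_v(K^{i-1})|\ge1$.

Expand each difference by the diagram formula, replacing one link at a time. The result is a combination of networks with total weight $\lesssim1$. Each has $k\le M$ legs, a prefactor of at most $x_j^{2-k}$, and vertices among $T_v,e_v,e_v'$. One link is $K_b^i-K_b^{i-1}$, and the others come from $K^i$ or $K^{i-1}$.

Contract the special link into an adjacent vertex. The squared norm of the new vertex, summed with weights $\alpha_v$, is $\lesssim x_i^{2b}\Delta_i^2$. By Fact 1, the rest of the network contributes a factor of at most $x_i^{k-b}$. Hence
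$$\sum_v\alpha_v|G_v(K^i)-G_v(K^{i-1})|^2\lesssim(x_i/x_j)^{2M}\Delta_i^2.$$
Cauchy–Schwarz over $i$ gives the claim. ∎

**Lemma 12.** *For $1\le j\le L$, we have $D_j:=\sup_{t\le\tau}\mathbb E\Delta_j^2\lesssim\tau d\,\theta^{1-j}$.*

*Proof.* Write $s_v=r_v^j-r_v^{j-1}$. Then $J_v^j-J_v^{j-1}=(s_v+s_vP_v)_{\le M}$ with $P$ as in (7), and its $|\cdot|_{y_j}$ norm is at most $2|s_v|_{y_j}$. So $K^{j+1}-K^j$ is a martingale with these jumps, plus the drift
$$\sum_v\alpha_v\Gamma_v(s_vP_v)_{\le M}+\sum_v\alpha_v(\Gamma_v-\gamma_v)s_v.$$
Apply the martingale isometry in each degree, and Lemma 5(3) and Cauchy–Schwarz to the drift. This gives
$$D_{j+1}\lesssim\tau\sup_t\mathbb E\sum_v\alpha_v|s_v|_{y_j}^2.$$

Since $|s_v|_{y_j}\le1$, we get $D_1\lesssim\tau d$. For $j\ge1$, use Lemma 11 for those $v$ clipped at level $j$ or $j-1$, and (5) for the others:
$$D_{j+1}\lesssim\tau\sum_{i\ge j}M^{14M(i-j)}D_i.$$
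As $\theta\ge2M^{14M}$, the finite sum $Z=\sum_j\theta^{j-1}D_j$ satisfies $Z\lesssim\tau d+\tau\theta Z$. For large $c_3$, the last term can be absorbed. ∎

### 4.4 Integration by parts

For a vector field $F:\mathbb R^{2d}\to\mathbb R^{2d}$, define
$$\mathcal S_KF=g\cdot F-\nabla K(\partial)\cdot F,\qquad\|F\|_{(N)}^2=\sum_{i=0}^N\lambda^{2i}\|\nabla^iF\|^2.$$
Both are functions of $g$. If $K$ were the exact cumulant generating function of the posterior, $\mathcal S_KF$ would have mean zero.

A *test field at time $t$* is a smooth field that may depend on the transcript up to time $t$, with each derivative bounded by a fixed polynomial in $\|g\|$. Let $\sigma_N$ be the supremum of $\mathbb E\,\mathcal S_{K_t}F$ over $t\le\tau$ and test fields with $\mathbb E\|F\|_{(N)}^2\le1$.

**Lemma 13.** $\sigma_{4M^2}\lesssim d\,(x_*/\lambda)^M$.

*Proof.* Since $\|K_m\|\le\sqrt{2d}\,x_*^m$, we have $\sigma_M\lesssim\sqrt d$. We will show that
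$$\sigma_N\lesssim\sqrt\tau\,\sigma_{N-3M}+d\,(x_*/\lambda)^M\qquad(4M\le N\le4M^2).\tag{8}$$
For large $c_3$, iterating (8) $M$ times proves the lemma.

Fix a test field $F$ at time $t_1$ with $\mathbb E\|F\|_{(N)}^2\le1$. For $t\le t_1$, let $F_t(g)$ be the conditional mean of $F(g)$ given $g$ and the transcript up to $t$. Let $F_t^v$ be the same with a click $v$ appended at time $t$, and put $U_v=F_t^v-F_t$. There are at most $n$ clicks, and their likelihood is a polynomial times a Gaussian, so these are all test fields. Between clicks,
$$\partial_tF_t=-\sum_v\alpha_vw_vU_v.$$

*Step 1: energy bounds.* Let $\mathbf F_t=(\lambda^i\nabla^iF_t(g))_{i\le N}$. In the filtration generated by $g$ and the transcript, this is a martingale plus a drift $\mathbf A_t$ with components
$$\lambda^i\sum_v\alpha_v\big(w_v\nabla^iU_v-\nabla^i(w_vU_v)\big).$$
Each term here contains a factor $W_vg$ or $W_v$, and $\|W_vg\|^2=w_v$. By (2) and then (6),
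$$\mathbb E\|\mathbf A_t\|^2\lesssim\mathbb E\sum_v\alpha_v\big(w_v\|U_v\|_{(N-1)}^2+\|U_v\|_{(N-2)}^2\big)\lesssim\mathcal E_t:=\mathbb E\sum_v\alpha_vw_v\|U_v\|_{(N)}^2.$$
We also have $\frac d{dt}\mathbb E\|\mathbf F_t\|^2=\mathcal E_t+2\,\mathbb E\langle\mathbf F_t,\mathbf A_t\rangle$, which is at least $\mathcal E_t/2-\tau^{-1}\mathbb E\|\mathbf F_t\|^2$. Grönwall's inequality, run backward from $t_1$, gives
$$\sup_t\mathbb E\|\mathbf F_t\|^2+\int\mathcal E_t\,dt=\mathcal O(1).\tag{9}$$

Write $J_v=J_v^{L-1}$ and $\varphi_v=\nabla J_v(\partial)\cdot F_t^v$. At a click at time $s$, the weighted derivatives of $\varphi_v$ up to order $N-M$ are $B_s\mathbf F_s$, for a linear map $B_s$ known at time $s$. Freezing at (F2) ensures that $\sum_s\|B_s\mathbf Y\|^2\lesssim\|\mathbf Y\|^2$ for every $\mathbf Y$, on every transcript. Now $\mathbf F_s$ is the conditional mean of $\mathbf F_{t_1}-\int_s^{t_1}\mathbf A_t\,dt$. Jensen's inequality and (9) yield
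$$\int\mathbb E\sum_v\alpha_vw_v\|\varphi_v\|_{(N-M)}^2\,dt=\mathbb E\sum_s\|B_s\mathbf F_s\|^2\lesssim1.\tag{10}$$

*Step 2: evolution.* Write $R_v=R_v^K$ and $r_v=r_v^{L-1}$. For a field $H$ and a scalar function $\varphi$,
$$w_v\mathcal S_KH=\mathcal S_K\big(w_vH+2W_v\nabla^2K(\partial)H\big)+\nabla R_v(\partial)\cdot H,$$
$$w_v\varphi=\mathcal S_K\big(W_v(g+\nabla K(\partial))\varphi\big)+R_v(\partial)\varphi.$$
These are identities of differential operators, so it suffices to check them on exponentials. There they follow by differentiating $\mathcal S_K(ae^{h\cdot g})=a\cdot(g-\nabla K(h))e^{h\cdot g}$ in $h$.

Since $\mathcal S_{K+J_v}F_t^v=\mathcal S_KF_t^v-\varphi_v$, we have
$$\frac d{dt}\mathbb E\,\mathcal S_KF_t=\mathbb E\sum_v\alpha_v\Big(w_v\mathcal S_KU_v-\mathcal S_K(w_vU_v)-w_v\varphi_v+\gamma_v\nabla r_v(\partial)\cdot F_t\Big).$$
Put $\eta_v=R_v/\gamma_v-1-r_v$ and $E_v=\nabla R_v-R_v\nabla J_v$. The two identities turn this into
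$$\frac d{dt}\mathbb E\,\mathcal S_KF_t=\mathbb E\,\mathcal S_KG_t+\mathbb E\sum_v\alpha_v\big(E_v(\partial)\cdot F_t^v-\gamma_v\nabla\eta_v(\partial)\cdot F_t\big),\tag{11}$$
where
$$G_t=\sum_v\alpha_vW_v\big(2\nabla^2K(\partial)U_v-(g+\nabla K(\partial))\varphi_v\big).$$

*Step 3: estimates.* By (2) and $[K]_{x_*}\le1$,
$$\|G_t\|_{(N-3M)}^2\lesssim\sum_v\alpha_v\big(\|U_v\|_{(N-2M)}^2+(1+w_v)\|\varphi_v\|_{(N-2M)}^2\big).$$
By (6), (9) and (10), the mean of the right side has time integral $\lesssim1$. The first term of (11) therefore integrates to $\lesssim\sqrt\tau\,\sigma_{N-3M}$.

For the second term, note that $\eta_v=(\hat r_v^L-r_v^{L-1})+(R_v)_{>M}/\gamma_v$. By (5) and Lemmas 11 and 12, for large $c_2$,
$$\mathbb E\sum_v\alpha_v|\eta_v|_\lambda^2\lesssim D_L+d(x_*/\lambda)^{2M}\lesssim d(x_*/\lambda)^{2M}.$$
The same bound holds for $\nabla\eta_v$. It also holds for
$$E_v=\gamma_v\big(\nabla\eta_v-\eta_v\nabla J_v+[\nabla r_v-(1+r_v)\nabla J_v]\big),$$
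because the bracket has only terms of degree at least $M$ and has $|\cdot|_{x_*}\lesssim1$.

These polynomials have degree at most $3M$, and any such $P$ satisfies $|P(\partial)\cdot H|\le|P|_\lambda\|H\|_{(3M)}$. By (6) and (9), $\mathbb E\sum\alpha_v(\|F_t^v\|_{(3M)}^2+\|F_t\|_{(3M)}^2)\lesssim d+\mathcal E_t$. Cauchy–Schwarz now bounds the integral of the second term by $\lesssim d(x_*/\lambda)^M$.

Finally, $\mathbb E\,\mathcal S_{K^0}F_0=0$ by Gaussian integration by parts. This proves (8). ∎

### 4.5 Positivity

The last ingredient turns a failure of positivity into a bounded test field.

**Lemma 14.** *Let $[K]_{x_*}\le1$, $N=4M^2$ and $\Lambda=N^3\lambda$. Let $Q\ge0$ be a polynomial of degree at most $M/4$ with $\tilde{\mathbb E}_KQ\le-1$, and put*
$$s=1+4M\sum_{m\ge1}\Lambda^{2m}\|\tilde{\mathbb E}_K\nabla^mQ\|^2.$$
*Then some smooth field $F$ satisfies $\|F\|_{(N)}\le1$ and $\mathcal S_KF\ge1/(3s)$ at every point.*

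*Proof.* Let $\mathcal L=\mathcal S_K\nabla=g\cdot\nabla-\sum_kk\langle K_k,\nabla^k\rangle$. The generating function shows that $\mathcal LA_T=mA_T$ when $T$ has order $m$.

Expand $Q=\tilde{\mathbb E}_KQ+\sum_{m\ge1}A_m$, where $A_m$ is the Appell polynomial of $\tilde{\mathbb E}_K\nabla^mQ/m!$. Define
$$u=\sum_m\frac{A_m}m,\qquad V=M\sum_m\sum_{i=0}^m\Lambda^{2i}\|\nabla^iA_m\|^2.$$
Then $\mathcal Lu=Q-\tilde{\mathbb E}_KQ\ge1$. The terms of $V$ with $i=m$ sum to the constant $V_0=(s-1)/4$. By the Leibniz rule and Cauchy–Schwarz, for all $k\ge0$,
$$\|\nabla^ku\|\le\Lambda^{-k}\sqrt V,\qquad\|\nabla^kV\|\le(2/\Lambda)^kV.$$

In $\mathcal LV$, the terms where all derivatives fall on one factor of a square contribute at least $2(V-V_0)$, since $\nabla^iA_m$ has eigenvalue $m-i$. In the other terms the legs of $K_k$ are split between two factors. So they total at most $\sum_kk(2x_*/\Lambda)^kV\le V$ in absolute value. Thus $\mathcal LV\ge V-2V_0$.

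Let $Z=s^2+su+V$, which lies between $\frac12(s^2+V)$ and $\frac32(s^2+V)$, and take $F=\nabla\ln Z$. For $k\ge1$ we have $\|\nabla^kZ\|/Z\le(2/\Lambda)^k\zeta$, where $\zeta=(s\sqrt V+V)/Z$ satisfies $\zeta\le3$ and $\zeta^2\le4V/Z$. The chain rule gives $\|\nabla^k\ln Z\|\le(6k^2/\Lambda)^k$, so $\|F\|_{(N)}\le1$.

Every term of $\mathcal L\ln Z-\mathcal LZ/Z$ splits the legs of some $K_k$ between at least two derivatives of $Z$. These terms total at most $\sum_kk(6k^2x_*/\Lambda)^k\zeta^2\le V/(2Z)$ in absolute value. Hence
$$\mathcal S_KF\ge\frac{s+V/2-2V_0}Z\ge\frac{s+V}{3(s^2+V)}\ge\frac1{3s}.\qquad∎$$

*Proof of Theorem 8.* Write $\sigma=\sigma_{4M^2}$. Any factor $M^{\mathcal O(M)}$ is $d^{o(1)}$, and $x_*^M\le d$. So Lemma 13 gives $\sigma\le d^3\lambda^{-M}$. Recall that $\lambda^M\ge d^{c_1}$.

Suppose (F4) occurs, with witness $Q$. By (3) and the Leibniz rule, $\|\tilde{\mathbb E}_K\nabla^mQ\|\le6M^M(M^2x_*)^M$. So in Lemma 14 we have $s\le s_*:=d^{c}\lambda^{M/2}$, where $c$ does not depend on $c_1$. Use the field from that lemma on this event, and the zero field otherwise. This gives $\Pr[\text{(F4)}]\le3s_*\sigma$.

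For a symmetric matrix $Y$ determined by the transcript, the posterior mean of $\mathcal S_K(Yg)$ is $\langle Y,\Sigma_\tau-\nabla^2K(0)\rangle$. If $\|Y\|\le1$, then $\mathbb E\|Yg\|_{(4M^2)}^2\le2d+\lambda^2$. Choosing the best $Y$ and applying Markov's inequality gives $\Pr[\text{(F3)}]\le d\sigma\sqrt{2d+\lambda^2}$.

For large $c_1$, both probabilities are at most $d^{-5}$. With Lemma 10, the frozen and original experiments agree except with probability $3d^{-5}$. The exceptional event is negligible, because (1) implies $\operatorname{Tr}\Sigma_\tau\le2(d+n)\le4d$ on every transcript. Outside that event,
$$\|\Sigma_\tau\|_{\rm op}\le2x_*^2+\frac1d,\qquad\|\Sigma_\tau-\Sigma_0\|\le\frac1d+2x_*^2\sum_j\Delta_j.$$
Lemma 12 completes the proof. ∎

## 5 Open Problems

First, can the factor $\sqrt{\log\log d}$ between the exponents be removed? Each level of Algorithm 1 gains a constant factor in intensity, whereas the lower bound allows each level to gain $\operatorname{poly}(M)$.

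Second, when $B\ll\epsilon d$, Theorem 3 gives $(B/\epsilon)^{1-o(1)}$, while [2] gives $\mathcal O(B/\epsilon^2)$. We have not determined the dependence on $\epsilon$ in this regime.

Third, Algorithm 1 uses about $\sqrt{\log d}$ rounds and relies on individual clicks. We have not studied how much of the saving survives with fewer rounds, or when each copy is slightly depolarized.

## References

[1] M. Guţă, J. Kahn, R. Kueng, J. A. Tropp. Fast state tomography with optimal error bounds. *J. Phys. A* 53, 204001 (2020).

[2] H.-Y. Huang, R. Kueng, J. Preskill. Predicting many properties of a quantum system from very few measurements. *Nature Physics* 16, 1050 (2020).

[3] D. Grier, H. Pashayan, L. Schaeffer. Sample-optimal classical shadows for pure states. *Quantum* (2024). arXiv:2211.11810.

[4] P. Svetlichnyy. Optimal lower bound on the sample complexity of coherent classical shadows for mixed states. arXiv:2610.18031.

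[5] S. Chen, J. Cotler, H.-Y. Huang, J. Li. Exponential separations between learning with and without quantum memory. FOCS 2021.

[6] D. Bruß, C. Macchiavello. Optimal state estimation for $d$-dimensional quantum systems. *Phys. Lett. A* 253, 249 (1999).

[7] A. Anshu, Z. Landau, Y. Liu. Distributed quantum inner product estimation. STOC 2022.

[8] B. Vermersch, A. Rath, B. Sundar, C. Branciard, J. Preskill, A. Elben. Enhanced estimation of quantum properties with common randomized measurements. arXiv:2304.12292.

[9] G. Cho, D. Kim. Shadow bootstrapping: Nearly minimal-setting pure-state tomography with shallow Clifford measurements. arXiv:2611.06073.

[10] S. Grewal, M. Gupta, W. He, A. Sen, M. Singhal. Nearly time-optimal pure state tomography with Pauli measurements. arXiv:2601.04444.

[11] A. Zavatta, V. Parigi, M. S. Kim, M. Bellini. Subtracting photons from arbitrary light fields: experimental test of coherent state invariance by single-photon annihilation. *New J. Phys.* 10, 123006 (2008).

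[12] K. Mølmer. Optical coherence: A convenient fiction. *Phys. Rev. A* 55, 3195 (1997).

[13] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23, 532 (2013).

[14] Y. Chen. An almost constant lower bound of the isoperimetric coefficient in the KLS conjecture. *Geom. Funct. Anal.* 31, 34 (2021).

[15] A. D. Barbour. Asymptotic expansions based on smooth functions in the central limit theorem. *Probab. Theory Relat. Fields* 72, 289 (1986).

[16] J. A. Mingo, R. Speicher. Sharp bounds for sums associated to graphs of matrices. *J. Funct. Anal.* 262, 2272 (2012).

[17] E. Meckes, M. Meckes. Spectral measures of powers of random matrices. *Electron. Commun. Probab.* 18 (2013).

[18] L. Giraitis, D. Surgailis. Multivariate Appell polynomials and the central limit theorem. In *Dependence in Probability and Statistics*, Birkhäuser (1986).

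[19] R. Ahlswede, A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inf. Theory* 48, 569 (2002).
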